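# A trichotomy for mixed-integer programmes with fixed charges on overlapping sets of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Souli studied mixed 0-1 linear programmes in which capacities and fixed charges are attached to sets of variables, and found overlapping sets much harder to handle than nested ones. We consider models built from a fixed number of partitions of the variables, with prescribed refinement relations. We measure a natural compact relaxation by the worst-case factor by which its continuous variables must be scaled down to reach the convex hull. For every such model, we determine this factor up to a constant that depends on the model. With $m$ fixed charges, it is $\Theta(1)$, $\Theta(\log m/\log\log m)$, or $\Theta(m^{1-1/w})$ for an integer $w\ge 2$, according to an explicit order-theoretic criterion. Cutting planes from nested relaxations improve it by at most a constant. Under the Small-Set Expansion Hypothesis, a constant factor is attainable in polynomial time only in the first case, unless $\mathcal P=\mathcal{NP}$.

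## 1. Introduction

Many mixed-integer linear programmes contain activities that need several set-ups at once. To make a product on a machine, for instance, one may have to pay for the product and for the machine. Each payment then serves a whole set of activities, and the sets overlap.

Letchford and Souli [15] began the polyhedral study of such models with capacities. For *nested* sets, they exploited a link with network flows to derive lifted inequalities. For general sets, they showed that this link is lost, along with submodularity and their lifting formula. This leaves a basic question: which kinds of overlap can be handled by cutting planes, and which cannot?

We answer this question, in a worst-case sense, for models with a fixed number of *types* of sets, such as "one set per product" and "one set per machine". Each type partitions the variables. The *pattern* of the model records which types refine which, which may carry fixed charges, and which may carry capacities. We use a relaxation $Q$ with one inequality for each pair consisting of a charged set and a capacitated set. Its *gap* is the least $\gamma$ such that dividing the continuous variables by $\gamma$ takes every point of $Q$ into the convex hull.

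Our results are as follows. Here $m$ bounds the number of charged sets, and all hidden constants depend on the pattern.

- The worst-case gap is $\Theta(1)$, $\Theta(\log m/\log\log m)$ or $\Theta(m^{1-1/w})$. It is bounded exactly when the pattern avoids a certain configuration of at most four types. The integer $w\ge2$ is the size of an antichain in the pattern (Theorem 1).
- Suppose only that each variable lies in at most $\Delta$ sets, with $\Delta$ fixed. The worst-case gap is then $\Theta(1)$ for $\Delta=2$ and $\Theta(m^{1-1/(\Delta-1)})$ for $\Delta\ge3$ (Corollary 1).
- Adding all inequalities that are valid for nested relaxations does not change the order of the gap (Corollary 2).
- Assume the Small-Set Expansion Hypothesis. Whenever the gap of a pattern is unbounded, it is $\mathcal{NP}$-hard to achieve a constant factor by any method (Theorem 2).

Section 2 discusses earlier work. Section 3 states the classification and derives the two corollaries. Sections 4 and 5 prove the upper and lower bounds, and Section 6 deals with complexity. We write $N=\{1,\dots,n\}$, $x(S)=\sum_{j\in S}x_j$ and $z^+=\max\{z,0\}$.

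## 2. Literature review

Section 2.1 concerns valid inequalities. Section 2.2 concerns worst-case guarantees, and credits the techniques that we borrow.

### 2.1. Valid inequalities for fixed-charge problems

Flow cover inequalities are due to Padberg et al. [16]. They were lifted by Gu et al. [14], placed in a submodular framework by Wolsey [22], and extended to paths by Atamtürk et al. [2]. In these works, each flow variable has its own binary variable.

Shared fixed charges go back to Rhys [19] and Balinski [3]. Their selection problem has no shared capacities, and its natural relaxation is integral. Letchford and Souli [15] combined shared charges with shared capacities. They proved that optimisation is $\mathcal{NP}$-hard for nested sets, and strongly so in general. They gave no bound on the strength of their inequalities.

### 2.2. Worst-case guarantees

Goemans [12] compared relaxations by means of scaling factors. Constant-factor guarantees for flow cover formulations of single-demand facility location and lot-sizing were obtained by Carnes and Shmoys [6]. Bienstock and McClosky [5] gave near-exact formulations of simple fixed-charge sets, and Grobben et al. [13] treated related problems with a fixed number of constraints. Dey et al. [9] studied the limits of sparse inequalities. We know of no earlier classification for overlapping fixed charges.

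Our guarantees scale the revenue and leave the cost unchanged. Guarantees of this form are familiar from the maximisation of a submodular function minus a linear one [21].

The upper bounds use top-down rounding on trees [11] and the repair of sampled solutions to sparse packing problems [4]. They also use sampling with roots of the fractional values, as was done for label cover in [7]. The logarithmic lower bound superimposes many scales so that a solution can profit from only a few, an idea used for unique coverage in [8].

## 3. The classification

We give definitions in Section 3.1, the main theorem in Section 3.2, and two consequences in Section 3.3.

### 3.1. Notation and terminology

An *instance* consists of sets $S_i\subseteq N$ for $i\in M$, a collection $F\subseteq M$ of *charged* sets, and a collection $U\subseteq M$ of *capacitated* sets with capacities $u_k>0$. Every variable lies in at least one capacitated set. Let $P$ be the convex hull of the pairs $(x,y)\in\mathbb R_+^N\times\{0,1\}^F$ such that

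$$x(S_k)\le u_k\quad(k\in U),\qquad y_i=0\ \Rightarrow\ x(S_i)=0\quad(i\in F).$$

The polytope of [15] has $F=U=M$. Conversely, in their model, an uncharged set corresponds to fixing $y_i=1$, and an uncapacitated set to a very large $u_i$.

The polytope $P$ contains the origin. It is also *monotone*: if $(x,y)\in P$, $0\le x'\le x$ and $y\le y'\le \mathbf 1$, then $(x',y')\in P$.

Let $Q$ be the set of pairs $(x,y)\in\mathbb R_+^N\times[0,1]^F$ that satisfy the capacity constraints and the *pair inequalities*

$$x(S_i\cap S_k)\le u_ky_i\qquad(i\in F,\ k\in U).\tag{1}$$

These inequalities are standard. They follow by multiplying a capacity constraint by $y_i$, as in [20], or by lifting a single variable, as in [15]. The points of $Q$ with binary $y$ are exactly the feasible pairs.

For a relaxation $R$ with $P\subseteq R\subseteq Q$, define

$$\operatorname{gap}(R)=\inf\{\gamma\ge1:\ (x/\gamma,y)\in P\text{ for all }(x,y)\in R\}.$$

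Equivalently, this is the factor by which the capacities must grow before the convex hull contains $R$. The usual ratio of optimal values is unsuitable here, because revenues and fixed charges can cancel.

A *pattern* $\Pi$ is a finite partially ordered set $(T,\preceq)$ of *types*, with subsets $T_F$ and $T_U\ne\emptyset$. We put $\kappa=|T|$. An instance *conforms* to $\Pi$ if each $i\in M$ has a type, and:

- the sets of each type partition $N$;
- if $a\preceq b$, each set of type $a$ lies inside a set of type $b$;
- charged sets have types in $T_F$, and capacitated sets have types in $T_U$.

The same subset of $N$ may occur under several types, and a set need be neither charged nor capacitated. Let $g_\Pi(m)$ be the supremum of $\operatorname{gap}(Q)$ over the conforming instances with $|F|\le m$.

### 3.2. The main theorem

An *obstruction* consists of incomparable types $a,b\in T_F$ and types $s,t\in T_U$ such that

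$$a\not\preceq s,\qquad b\not\preceq s,\qquad t\not\preceq a.$$

We allow $t=s$ or $t=b$. Roughly speaking, the capacities of type $s$ force a set-up to be shared among many variables, while those of type $t$ make different set-ups compete.

For $s,t\in T_U$, let

$$C(s,t)=\{a\in T_F:\ a\not\preceq s,\ t\not\preceq a\}.$$

Let $w$ be the largest size of an antichain contained in some $C(s,t)$. An obstruction implies $w\ge1$, and $w\ge2$ implies an obstruction. Hence every pattern falls under exactly one of the following cases.

**Theorem 1.** *Let $\Pi$ be a fixed pattern.*

*(I) If $\Pi$ has no obstruction, then $g_\Pi(m)=\Theta(1)$.*

*(II) If $\Pi$ has an obstruction and $w=1$, then $g_\Pi(m)=\Theta(\log m/\log\log m)$.*

*(III) If $w\ge2$, then $g_\Pi(m)=\Theta(m^{1-1/w})$.*

*The hidden constants depend only on $\kappa$.*

**Example 1.** Let each variable represent one product made on one machine. Products and machines give two incomparable charged types. The singletons form a type below both, and $\{N\}$ forms a type above both. Theorem 1 gives the following.

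| Capacities on | Worst-case gap |
|---|---|
| products, machines and total output | $\Theta(1)$ |
| individual variables | $\Theta(1)$ |
| individual variables and machines | $\Theta(\log m/\log\log m)$ |
| individual variables and total output | $\Theta(\sqrt m)$ |

Thus all three cases already occur with two indices. □

### 3.3. Two consequences

The first consequence needs no pattern.

**Corollary 1.** *Fix $\Delta\ge2$. Consider all instances with $|F|\le m$ in which each variable lies in at most $\Delta$ sets. The worst-case gap of $Q$ is $\Theta(1)$ if $\Delta=2$, and $\Theta(m^{1-1/(\Delta-1)})$ if $\Delta\ge3$.*

**Proof.** Let $\Pi$ consist of $\Delta$ incomparable types, with $T_F=T_U=T$. Then $w=\Delta-1$, and there is no obstruction when $\Delta=2$. The lower bounds follow from Theorem 1.

For the upper bounds we use colour coding [1]. Colour the sets independently and uniformly with $\Delta$ colours, and keep the variables whose sets receive distinct colours. Each variable is kept with probability at least $\Delta!/\Delta^\Delta$. On the kept variables, the sets of one colour are disjoint. After padding with singletons, the restricted instance therefore conforms to $\Pi$.

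Given $(x,y)\in Q$, let $x'$ agree with $x$ on the kept variables and vanish elsewhere. Then $(x'/g_\Pi(m),y)\in P$. Take expectations and use monotonicity. □

The second consequence is that the lower bounds survive the addition of much stronger cuts. A *nested relaxation* keeps all the capacities, but attaches each $y_i$ to a possibly empty subset $S_i'\subseteq S_i$, where any two of these subsets are disjoint or comparable. Examples of inequalities valid for such relaxations are:

- the inequalities of [15] for any nested subfamily;
- lifted flow covers obtained from a capacity constraint and one variable upper bound for each $x_j$.

Let $Q^\nu$ be obtained by adding to $Q$ every inequality valid for some nested relaxation, and every valid inequality for $P$ that involves at most $\nu$ binary variables.

**Corollary 2.** *There is a constant $\gamma_\kappa$ such that every instance conforming to $\Pi$ satisfies*

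$$\operatorname{gap}(Q^\nu)\ \ge\ \frac{\operatorname{gap}(Q)}{\max\{\gamma_\kappa,\ g_\Pi(\nu)\}}.$$

*In particular, for fixed $\nu$, Theorem 1 also holds for $Q^\nu$, with constants depending on $\kappa$ and $\nu$.*

**Proof.** Let $(x,y)\in Q$, and let $\gamma$ be the denominator above. It suffices to show that $(x/\gamma,y)\in Q^\nu$.

In a nested relaxation, the non-empty sets $S_i'$ form a forest with at most $\kappa$ levels, where equal sets are ordered arbitrarily. Padding each level with singletons gives a chain of $\kappa$ partitions. Put the capacities on $\kappa$ further, uncharged types. The resulting pattern has no incomparable charged types, so case (I) bounds its gap by a constant $\gamma_\kappa$. The point $(x,y)$ satisfies the pair inequalities of this relaxation. Hence $(x/\gamma,y)$ lies in its convex hull.

Next, consider a valid inequality whose binary variables are indexed by $J$, with $|J|\le\nu$. It is also valid for the instance in which only $J$ is charged, since the other binary variables can be set to 1. That instance has gap at most $g_\Pi(\nu)$. □

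## 4. The upper bounds

A single construction gives all three upper bounds. Section 4.1 reduces the task to finding a suitable random set of variables. Section 4.2 splits the variables into boundedly many groups. Sections 4.3 and 4.4 construct and analyse the random set for one group.

Fix a conforming instance with $|F|\le m$, where we may assume $m\ge16$. Let $\bar u_j$ be the smallest capacity of a capacitated set containing $j$.

### 4.1. A rounding lemma

**Lemma 1.** *Let $y\in[0,1]^F$ and $\lambda,\mu\ge1$. Suppose that a random set $A\subseteq N$ satisfies*

$$\Pr[A\cap S_i\ne\emptyset]\le\lambda y_i\qquad(i\in F),\tag{2}$$

$$\mathbb E[\,\bar u(A\cap S_k)\mid j\in A\,]\le\mu u_k\qquad(k\in U,\ j\in S_k,\ \Pr[j\in A]>0).\tag{3}$$

*Then $(x',y)\in P$, where $x'_j=\bar u_j\Pr[j\in A]/(\kappa\lambda\mu)$.*

**Proof.** For $j\in A$, let

$$\Lambda_j=\sum_{k\in U:\,j\in S_k}\frac{\bar u(A\cap S_k)}{u_k},\qquad X_j=\frac{\bar u_j}{\Lambda_j}.$$

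Set $X_j=0$ outside $A$, and let $Y_i$ indicate whether $A$ meets $S_i$. For $j\in A\cap S_k$ we have $X_j\le u_k\bar u_j/\bar u(A\cap S_k)$. So $(X,Y)$ is feasible, and $(\mathbb EX,\mathbb EY)\in P$.

By (3), $\mathbb E[\Lambda_j\mid j\in A]\le\kappa\mu$. Jensen's inequality then gives $\mathbb EX\ge\lambda x'$, while (2) gives $\mathbb EY\le\lambda y$. Since $P$ contains the origin, it contains $(\mathbb EX,\mathbb EY)/\lambda$. Now use monotonicity. □

### 4.2. Grouping the variables

Let $(x,y)\in Q$. Replace each $y_i$ by the smallest $y$ value of a charged set containing $S_i$. This preserves (1) and does not increase $y$. By monotonicity, we may therefore assume that $S_i\subseteq S_{i'}$ implies $y_i\le y_{i'}$.

Consider a variable $j$ with $x_j>0$. Choose a capacitated set that contains $j$ and has capacity $\bar u_j$, and let $s$ be its type. List the charged sets that contain $j$ and whose type $a$ satisfies $a\not\preceq s$. Sort them by non-decreasing $y$ value, breaking ties by a fixed linear extension of $\preceq$. Let their types be $a_1,\dots,a_r$ and their values be

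$$y_1(j)\le\dots\le y_r(j),$$

and put $y_{r+1}(j)=1$. Note that $a_l\prec a_{l'}$ implies $l<l'$. Writing $\omega_j=x_j/\bar u_j$, we have $0<\omega_j\le y_1(j)$, because $(x,y)\in Q$.

Call $(s;a_1,\dots,a_r)$ the *signature* of $j$. There are at most $3\kappa\cdot\kappa!$ signatures. Fix one, and let $G$ be the set of variables that have it.

Let $h\in\{0,\dots,r\}$ be the largest index for which some $t\in T_U$ satisfies $t\not\preceq a_l$ for all $l\le h$. We call $a_1,\dots,a_h$ the *early* types, and $a_{h+1},\dots,a_r$ the *late* types. This choice of $h$ has two consequences.

First, the early types lie in $C(s,t)$. By Dilworth's theorem [10], they can be partitioned into at most $\bar w=\max\{w,1\}$ chains.

Second,

$$x(S_k)\le u_k\,y_{h+1}(j)\qquad(k\in U,\ j\in G\cap S_k).\tag{4}$$

For $h=r$, this is the capacity constraint. For $h<r$, maximality shows that the type of $S_k$ is below or equal to some $a_l$ with $l\le h+1$. Then $S_k$ lies inside the set of type $a_l$ containing $j$, and (1) gives (4).

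We now assign a scale to each variable. Let $K=\ln m/\ln\ln m$ in case (II), and $K=2$ otherwise, so that $K\ge2$ always. For $j\in G$, put

$$z_j=\begin{cases}y_{h+1}(j)&\text{in case (I),}\\ \min\{y_{h+1}(j),\ m\,y_1(j)\}&\text{in cases (II) and (III).}\end{cases}$$

The *scales* are $1,K^{-1},K^{-2},\dots$. Let $\tau_j$ be the smallest scale that is at least $z_j$. Thus

$$\omega_j\le y_1(j)\le z_j\le\tau_j<Kz_j.\tag{5}$$

Let $G_\tau=\{j\in G:\tau_j=\tau\}$.

**Lemma 2.** *For every scale $\tau$ and every $k\in U$, we have $x(G_\tau\cap S_k)\le\tau u_k$.*

**Proof.** If some $j\in G_\tau\cap S_k$ has $z_j=y_{h+1}(j)$, apply (4). Otherwise, each such $j$ has $m\,y_1(j)\le\tau$, and so lies in a charged set with $y_i\le\tau/m$. There are at most $m$ such sets. Sum (1) over them. □

### 4.3. The random set

The set $A$ is generated in three steps.

1. Choose at most one scale, selecting $\tau$ with probability $\tau/2$. These probabilities sum to at most 1. If no scale is chosen, let $A=\emptyset$ and stop.

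2. For each chain of early types, the sets of those types that meet $G$ are charged and form a forest, with the coarsest type at the roots. Give each such set the weight
$$\pi_i=\min\{1,\ y_i/\tau\}^{1/\bar w}.$$
Activate each root $i$ with probability $\pi_i$. Activate each child $i$ of an active set $i'$ with probability $\pi_i/\pi_{i'}$, which is at most 1. All these choices are independent.

3. Call $j\in G_\tau$ *eligible* if all its early sets are active, and let $e_j$ be the probability of this event, given $\tau$. Put each eligible $j$ into $A$ independently with probability $\omega_j/(\tau e_j)$.

Given $\tau$, set $i$ is active with probability $\pi_i$. Hence $e_j$ is the product of the weights of the leaves containing $j$, one from each forest. There are at most $\bar w$ factors, each at least $(y_1(j)/\tau)^{1/\bar w}$. By (5), $e_j\ge y_1(j)/\tau\ge\omega_j/\tau$. Step 3 is therefore well defined, and

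$$\Pr[j\in A]=\omega_j/2\qquad(j\in G).\tag{6}$$

### 4.4. Analysis

**Lemma 3.** *Condition (3) holds with $\mu=\kappa+2$.*

**Proof.** Condition on $j\in A$, which fixes the scale as $\tau=\tau_j$. Let $j'\in G_\tau\setminus\{j\}$. In each forest, take the weight of the lowest set containing both $j$ and $j'$, or 1 if there is none. Let $\sigma$ be the product of these numbers. Given $\tau$, both variables are eligible with probability $e_je_{j'}/\sigma$. Hence

$$\Pr[j'\in A\mid j\in A]=\frac{\omega_{j'}}{\tau\sigma}.$$

If the two variables share no early set, then $\sigma=1$. Otherwise $\sigma\ge\min\{1,y_i/\tau\}$, where $i$ is the shared early set of smallest $y$ value. Let $I$ index the $h$ early sets containing $j$. In both cases,

$$\bar u_{j'}\Pr[j'\in A\mid j\in A]\le\frac{x_{j'}}{\tau}+\sum_{i\in I:\,j'\in S_i}\frac{x_{j'}}{y_i}.$$

Sum over $j'\in G_\tau\cap S_k$ with $j'\ne j$, and add the contribution of $j$. Lemma 2 and (1) give

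$$\mathbb E[\bar u(A\cap S_k)\mid j\in A]\le\bar u_j+\frac{x(G_\tau\cap S_k)}{\tau}+\sum_{i\in I}\frac{x(S_i\cap S_k)}{y_i}\le(h+2)u_k.\qquad\square$$

**Lemma 4.** *Condition (2) holds with $\lambda=2$ in case (I), $\lambda=O(\log m/\log\log m)$ in case (II), and $\lambda=5m^{1-1/w}$ in case (III).*

**Proof.** Let $S_i$ be a charged set that meets $G$. Its type $a$ satisfies $a\preceq s$, or is late, or is early.

Suppose that $a\preceq s$, and let $S_k$ be the set of type $s$ containing $S_i$. Every $j\in G\cap S_i$ has $\bar u_j=u_k$. By (6) and (1), $A$ meets $S_i$ with probability at most $x(S_i)/u_k\le y_i$.

Suppose that $a$ is late. Every $j\in G\cap S_i$ has $z_j\le y_i$, and so $\tau_j<Ky_i$. The probability is at most $\sum_{\tau<Ky_i}\tau/2\le Ky_i$.

Finally, suppose that $a$ is early. The probability is at most

$$\sum_{\tau:\ G_\tau\cap S_i\ne\emptyset}\frac{\tau}{2}\,\min\{1,\ y_i/\tau\}^{1/\bar w}.\tag{7}$$

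In case (I) we have $\bar w=1$, and we claim that (7) has only one term. If $h=r$, then $z_j=1$ throughout $G$. If $h<r$, let $t$ be the type in the definition of $h$. Since $(a,a_{h+1},s,t)$ is not an obstruction, $a$ and $a_{h+1}$ are comparable. The ordering of the signature then gives $a\prec a_{h+1}$. So $S_i$ lies inside one set of type $a_{h+1}$, and $z_j$ is constant on $G\cap S_i$. This proves the claim, and (7) is at most $y_i/2$.

In the other two cases, every $j\in G\cap S_i$ has $z_j\le my_i$. So only scales below $Kmy_i$ occur in (7). Those with $\tau\le y_i$ contribute at most $y_i$ in total.

In case (II), at most $2+\log_Km$ scales remain, and each contributes $y_i/2$. Both $K$ and $\log_Km$ are $O(\log m/\log\log m)$.

In case (III), the remaining terms equal $(y_i/2)(\tau/y_i)^{1-1/w}$, with $\tau<2my_i$. Since $1-1/w\ge1/2$, their sum is at most

$$\frac{y_i}{2}\cdot\frac{(2m)^{1-1/w}}{1-2^{-1/2}}\le4m^{1-1/w}y_i.\qquad\square$$

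Let $x^G$ agree with $x$ on $G$ and vanish elsewhere. Lemmas 1, 3 and 4, together with (6), show that

$$\Big(\frac{x^G}{2\kappa(\kappa+2)\lambda},\ y\Big)\in P.$$

Averaging over the signatures gives $\operatorname{gap}(Q)\le6\kappa^2(\kappa+2)\,\kappa!\,\lambda$. This proves the upper bounds in Theorem 1.

## 5. The lower bounds

The lower bound in case (I) is trivial. Section 5.1 explains how to embed a construction in a given pattern. Section 5.2 treats case (III), and Sections 5.3 and 5.4 treat case (II).

### 5.1. Embedding

It is enough to specify partitions for a subset $T_0\subseteq T$, provided that they respect the order on $T_0$. Indeed, give each other type $b$ the finest common coarsening of the partitions of the types in $T_0$ below $b$. If there are no such types, use singletons. All refinement relations then hold. The new sets are left uncharged and uncapacitated, so $P$ and $Q$ are unchanged.

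**Lemma 5.** *If $\Pi$ has an obstruction, then it has incomparable types $a,b\in T_F$ for which one of the following holds.*

*(A) Some $s\in T_U$ is incomparable with $a$ and satisfies $b\not\preceq s$.*

*(B) There are $s,t\in T_U$ with $s\prec a$, $s\prec b$, $t\not\preceq a$ and $t\preceq b$.*

*(C) There are $s,t\in T_U$ with $s\prec a$, $s\prec b$, $t\not\preceq a$ and $t\not\preceq b$.*

*Form (C) implies $w\ge2$.*

**Proof.** Take an obstruction $(a,b,s,t)$. If $s\not\preceq a$, we have (A). If $s\not\preceq b$, we have (A) after exchanging $a$ and $b$. Otherwise we have (B) or (C). In form (C), $\{a,b\}\subseteq C(s,t)$. □

### 5.2. The polynomial case

**Proposition 1.** *If $w\ge2$ and $m\ge2w$, then $g_\Pi(m)\ge\lfloor m/w\rfloor^{1-1/w}$.*

**Proof.** Let $a_1,\dots,a_w$ be an antichain in $C(s,t)$, and let $p=\lfloor m/w\rfloor$. Index the variables by $\mathbb Z_p^w$. The sets of type $a_l$ are obtained by fixing the $l$th coordinate, and are all charged. The capacities are defined as follows.

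- If $t\not\preceq s$, type $s$ consists of the singletons, each with capacity 1. Type $t$ consists of $N$, with capacity $p^{w-1}$. The only possible relations among the chosen types are $s\prec a_l$, $a_l\prec t$ and $s\prec t$, and all are respected.
- If $t\preceq s$, then $t$ is incomparable with every $a_l$. Type $t$ consists of the $p^{w-1}$ lines $\{j+\alpha\mathbf 1:\alpha\in\mathbb Z_p\}$, each with capacity 1. No other capacities are used.

Each charged set has $p^{w-1}$ elements and meets each line once. So, in both versions, $Q$ contains the point whose coordinates all equal $1/p$.

Suppose that a feasible solution opens $n_l$ sets of type $a_l$. In both versions, $x_j\le1$ and $x(N)\le p^{w-1}$. Hence

$$x(N)\le\min\Big\{p^{w-1},\ \prod_l n_l\Big\}\le p^{(w-1)^2/w}\Big(\prod_l n_l\Big)^{1/w}\le\frac{p^{(w-1)^2/w}}{w}\sum_{i\in F}y_i.$$

The outer inequality is linear, and is therefore valid for $P$. Applied to our point with $x$ divided by $\gamma$, it reads $p^{w-1}/\gamma\le p^{(w-1)^2/w}$. Thus $\gamma\ge p^{1-1/w}$. □

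### 5.3. Layered instances

The next construction applies to forms (A) and (B), and will be used again in Section 6. Its data are:

- integers $L\ge2$ and $u\ge1$, a number $\delta>0$ and a finite set $V$;
- positive integers $q_1,\dots,q_L$ with $q_{l+1}=2Lq_l$;
- for each $l$, a non-empty list $\mathcal B_l$ of $u\times q_l$ arrays with entries in $V$, such that all elements of $V$ occur equally often in $\mathcal B_l$.

There is one variable for each entry of each array. For each $v\in V$, the entries equal to $v$ form a charged set of type $a$. Each array is a charged set of type $b$.

In form (A), the sets of type $s$ are the rows of the arrays, each with capacity 1. In form (B), the sets of type $s$ are the singletons, with capacity 1, and those of type $t$ are the arrays, with capacity $u$.

These partitions respect the order. In (A), the only possible relation is $s\prec b$. In (B), $t\not\preceq s$, and $t$ is incomparable with $a$. In both forms, each entry carries at most 1 and each array at most $u$. Moreover, any $x\ge0$ with all row sums at most 1 satisfies the capacities.

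Let $\mathbb E_l$ denote the average over $B\in\mathcal B_l$. Define the linear functions

$$\operatorname{rev}(x)=\sum_{l=1}^L\frac{\mathbb E_l[x(B)/u]}{q_l\delta},\qquad \operatorname{cost}(y)=\sum_{l=1}^L\frac{\mathbb E_l[y_B]}{q_l\delta}+\frac{4L}{\delta|V|}\sum_{v\in V}y_v.$$

For $W\subseteq V$ of density $\rho=|W|/|V|$, let $f_W(B)$ be the number of entries of $B$ that lie in $W$, divided by $u$. Then $\mathbb E_l[f_W]=q_l\rho$.

**Lemma 6.** *Let $\varepsilon\ge0$. Suppose that, for all $W$ and $l$ with $q_l\rho\le1/(2L)$,*

$$\mathbb E_l\big[(f_W-1/L)^+\big]\le\frac{q_l\rho}{2L}+\varepsilon q_l\delta.\tag{8}$$

*Then $L\operatorname{rev}(x)-\operatorname{cost}(y)\le\varepsilon L^2$ is valid for $P$.*

**Proof.** Take a feasible pair, and let $W=\{v:y_v=1\}$. Whether or not an array $B$ is open,

$$L\,x(B)/u-y_B\le\big(L\min\{1,f_W(B)\}-1\big)^+.$$

Let $\theta_l$ be the average of the right-hand side over $\mathcal B_l$, divided by $q_l\delta$. Then

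$$L\operatorname{rev}(x)-\operatorname{cost}(y)\le\sum_l\theta_l-4L\rho/\delta.$$

If $q_l\rho\le1/(2L)$, then (8) gives $\theta_l\le\rho/(2\delta)+\varepsilon L$. These layers contribute at most $L\rho/(2\delta)+\varepsilon L^2$.

For the other layers, use $\theta_l\le(L/\delta)\min\{\rho,1/q_l\}$. The minimum is at most $\rho$ for the first such layer. For the next one, $1/q_l<\rho$, and from then on $1/q_l$ falls by a factor of $2L$ per layer. These layers therefore contribute at most $3L\rho/\delta$. Adding the two contributions proves the lemma. □

To verify (8), we will use the fact that a random variable $Z$ with mean $\bar Z\le1/(2L)$ satisfies

$$\mathbb E[(Z-1/L)^+]\le\frac L2\operatorname{Var}Z.\tag{9}$$

This follows from the pointwise inequality $(Z-1/L)^+\le(Z-\bar Z)^2/\big(4(1/L-\bar Z)\big)$.

### 5.4. The logarithmic case

**Proposition 2.** *In case (II), $g_\Pi(m)=\Omega(\log m/\log\log m)$.*

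**Proof.** By Lemma 5, form (A) or (B) occurs. Given $L\ge2$, put

$$u=L^2,\qquad q_l=(2L)^l,\qquad\delta=1/q_L.$$

Let $p$ be a prime with $uq_L\le p\le2uq_L$, and let $V=\mathbb Z_p$. For each $\alpha,\beta\in\mathbb Z_p$ with $\beta\ne0$, the list $\mathcal B_l$ contains the array filled, row by row, with

$$\alpha,\ \alpha+\beta,\ \dots,\ \alpha+(uq_l-1)\beta.$$

In a random array, any two positions hold a uniformly random pair of distinct elements. The indicators of their membership of $W$ therefore have non-positive covariance. So $\operatorname{Var}f_W\le q_l\rho/u$, and (9) gives (8) with $\varepsilon=0$. Hence $L\operatorname{rev}(x)\le\operatorname{cost}(y)$ on $P$.

Now set $x_j=\delta$ for all $j$, $y_v=\delta$ for all $v$, and $y_B=q_l\delta$ for $B\in\mathcal B_l$. Each row of $B$ has sum $y_B\le1$, and each $v$ occurs at most once in an array. It follows that $(x,y)\in Q$ in both forms. At this point, $\operatorname{rev}(x)=L$ and $\operatorname{cost}(y)=5L$. Thus $\operatorname{gap}(Q)\ge L/5$.

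The number of charged sets is at most $Lp^2\le4L^5(2L)^{2L}$. We can therefore take $L=\Omega(\log m/\log\log m)$. □

This completes the proof of Theorem 1.

## 6. Complexity

One might hope that some quite different relaxation has a bounded gap in cases (II) and (III). We now give evidence that no efficiently solvable one does.

Given revenues $c\ge0$ and fixed charges $d\ge0$, let

$$\operatorname{OPT}(\gamma)=\max\{c\cdot x/\gamma-d\cdot y:\ (x,y)\in P\}.$$

A *$\gamma$-estimate* is a number between $\operatorname{OPT}(\gamma)$ and $\operatorname{OPT}(1)$. If a relaxation has gap at most $\gamma$, then maximising $c\cdot x/\gamma-d\cdot y$ over it gives a $\gamma$-estimate.

For a regular graph on $V$, with parallel edges allowed, let $e(W,W')$ be the probability that a uniformly random oriented edge starts in $W$ and ends in $W'$. The *Small-Set Expansion Hypothesis* [17,18] is the following unproved assertion. For every $\eta>0$, there is a $\delta>0$ for which it is $\mathcal{NP}$-hard to distinguish between these two cases:

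- **Yes:** some set $S$ of density $\delta$ has $e(S,S)\ge(1-\eta)\delta$.
- **No:** every set $S$ of density $\delta$ has $e(S,S)\le\eta\delta$.

**Theorem 2.** *Fix a pattern $\Pi$, and consider conforming instances with rational data. If $\Pi$ has no obstruction, then a $\gamma$-estimate can be computed in polynomial time for some constant $\gamma$. If $\Pi$ has an obstruction and the Small-Set Expansion Hypothesis holds, then computing a $\gamma$-estimate is $\mathcal{NP}$-hard for every constant $\gamma\ge1$.*

**Proof.** The first statement follows from Theorem 1, by solving a linear programme over $Q$.

For the second, let the graph be $u$-regular, with $\delta|V|$ an integer that is at least 2. A random set of density $\delta$ has $\mathbb E[e(S,S)]\ge\delta^2/2$. No-instances therefore exist only if $\delta\le2\eta$, which we may assume.

In a No-instance, if $D$ is a positive integer and $W,W'$ have densities at most $D\delta$, then

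$$e(W,W')\le9D^2\eta\delta.\tag{10}$$

To see this, split each set into at most $3D$ pieces of size at most $\lfloor\delta|V|/2\rfloor$. Any two pieces lie in a common set of density $\delta$.

For each form in Lemma 5, we build an instance with $c\cdot x=L\operatorname{rev}(x)$ and $d\cdot y=\operatorname{cost}(y)$. It will have $\operatorname{OPT}(\gamma)\ge2$ in the Yes case and $\operatorname{OPT}(1)\le1$ in the No case. A $\gamma$-estimate then distinguishes the two.

*Forms (A) and (B).* Put

$$L=\lceil24\gamma\rceil,\qquad D=L^2(2L)^L,\qquad\eta=\frac1{9L^2D^2},\qquad q_l=(2L)^l\Big\lfloor\frac{(2L)^{-L}}{\delta}\Big\rfloor.$$

Since $\delta\le2\eta\le(2L)^{-L}$, we have $(2L)^{-L}\le q_l\delta\le1$ for all $l$.

Build a layered instance in which $\mathcal B_l$ has one array for each tuple $(v_1,\dots,v_{q_l})\in V^{q_l}$. Its $i$th column lists the $u$ neighbours of $v_i$. By regularity, all vertices occur equally often. The instance has polynomial size, because $L$ and the $q_l$ are constants.

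In the Yes case, open the vertices of $S$ and the arrays whose tuple meets $S$. This costs at most $5L$. In each open array, take the first column $i$ with $v_i\in S$, and set $x_j=1$ for the entries of that column that lie in $S$. Set all other $x_j$ to zero. This solution is feasible, and

$$\mathbb E_l[x(B)/u]=\big(1-(1-\delta)^{q_l}\big)\frac{e(S,S)}{\delta}\ge\frac{q_l\delta}{4}.$$

Hence $\operatorname{OPT}(\gamma)\ge L^2/(4\gamma)-5L\ge2$.

In the No case, we verify (8). Let $W$ have density $\rho$, with $q_l\rho\le1/(2L)$. Then $\rho\le(2L)^L\delta$. Let $\psi(v)$ be the fraction of the neighbours of $v$ that lie in $W$, and let $H=\{v:\psi(v)>1/L^2\}$. By Markov's inequality, $H$ has density at most $L^2\rho\le D\delta$.

We have $f_W(B)=\sum_i\psi(v_i)=Z+Z'$, where $Z'$ collects the terms with $v_i\in H$. By (10),

$$\mathbb E_l[Z']=q_l\,e(H,W)\le q_l\delta/L^2.$$

The variable $Z$ is a sum of independent terms in $[0,1/L^2]$, and its mean is at most $q_l\rho$. Its variance is therefore at most $q_l\rho/L^2$. Since $(f_W-1/L)^+\le(Z-1/L)^++Z'$, inequality (9) gives (8) with $\varepsilon=1/L^2$. By Lemma 6, $\operatorname{OPT}(1)\le1$.

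*Form (C).* Put $L=\lceil8\gamma\rceil$ and $\eta=1/(9L^3)$. Take one variable for each oriented edge. The charged sets of types $a$ and $b$ group the variables by their first and second vertex, respectively. Type $s$ consists of the singletons, with capacity 1, and type $t$ consists of $N$, with capacity $\delta u|V|$. This respects the order, since $t$ is below none of $a$, $b$ and $s$. Let

$$\operatorname{rev}(x)=\frac{x(N)}{\delta u|V|},\qquad\operatorname{cost}(y)=\frac{1}{\delta|V|}\sum_{i\in F}y_i.$$

In the Yes case, open $S$ in both types, and set $x_j=1$ on the oriented edges inside $S$. Then $\operatorname{rev}(x)\ge1/2$ and $\operatorname{cost}(y)=2$. So $\operatorname{OPT}(\gamma)\ge L/(2\gamma)-2\ge2$.

In the No case, let a feasible solution open the vertex sets $W$ and $W'$ in the two types. Then $\operatorname{rev}(x)\le\min\{1,\ e(W,W')/\delta\}$. If the two densities sum to at least $L\delta$, then $\operatorname{cost}(y)\ge L\ge L\operatorname{rev}(x)$. Otherwise, (10) gives $L\operatorname{rev}(x)\le9L^3\eta=1$. Hence $\operatorname{OPT}(1)\le1$. □

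Two questions remain open. The constants in Section 4 grow quickly with the number of types, and we do not know the best one even for two crossing partitions. We also do not know whether an efficiently solvable relaxation can improve on the growth rates in cases (II) and (III), since Theorem 2 excludes only a constant factor.
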